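# How Finely Can Stock-Outs Locate Riders? Identifiability Thresholds for Bike-Sharing with Randomly Placed Stations

Claude

*Autonomous unpublished manuscript*

When a station runs out of bikes, the resulting substitutions carry information about where riders come from. On a line, Xu, Yan, Goh and Jaillet showed that this information identifies the demand at every location with a distinct distance ranking, under conditions on walking radii. The same statement is false in the plane. We find what replaces it in every dimension $d\ge2$, assuming that $M$ stations are placed independently at random in a convex region, riders choose the nearest available station, and all patterns with at most $K$ empty stations are observed. For any fixed set of rider locations and a common walking radius, one geometric index decides identifiability up to logarithmic factors, provided that $K$ and the number of stations within walking distance are at least polylogarithmic in $M$. For a planar grid with unlimited walking radius and $K\gtrsim\log^3M$, the threshold is sharp up to constants: the finest identifiable mesh is the station spacing divided by $K$. Under our sufficient conditions and for generic arrival rates, the sparsest model that fits the data also recovers the number of locations, their exact rates and their approximate coordinates. Finally, in the planar grid setting, resolving $m$ locations per station spacing takes $e^{\Theta(m)}$ periods of independent stock-outs when $\log^3M\lesssim m\lesssim M$.

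*Key words:* locational demand model, distance ranking, identifiability, stock-outs, location discovery.

## 1. Introduction

A dock-based bike-sharing system records where each trip starts, but not where the rider was before walking to the station. When every station is stocked, bookings give only the total demand in each station's catchment area. Any finer information must come from what riders do when nearby stations are empty.

Xu et al. (2023) build a locational demand model on this observation. They show that the demand at a list of candidate locations is identifiable when a matrix of choice probabilities has full column rank. For distance-ranking riders on a line, they give a geometric criterion (their Theorem 2). They note that it fails in higher dimensions, where their guarantee covers a location only if no other location shares its two closest stations in the same order (their Proposition 2). In the plane, at most $O(M)$ locations can pass this test. This leaves open whether an operator can map demand at a scale much finer than the station spacing, especially when the rider locations are themselves unknown.

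We answer this question for random station layouts, and make three contributions.

First, we determine which sets of rider locations are identifiable. A small ball can hold about as many identifiable locations as there are relevant station bisectors crossing it. Under the assumptions of Theorem 1, this rule is necessary up to a constant and sufficient up to logarithmic factors, whatever the geometry of the locations. For grids the logarithmic factors disappear (Theorem 2). In the plane, with unlimited walking radius and $K\gtrsim\log^3M$, stock-outs at up to $K$ stations identify order $MK^2$ locations, and no layout does better in the absence of ties. With all patterns observed, the guarantee thus rises from order $M$ locations to the optimal order $M^3$.

Second, we determine how much data this takes on planar grids (Theorem 3). In the range stated in the abstract, independent stock-outs require a number of periods exponential in the resolution. Planned station closures require only a quasi-polynomial number.

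Third, we remove the assumption that the rider locations are known. Under our sufficient conditions and for generic rates, the true demand is the unique explanation with the fewest locations, up to small displacements that change no booking (Theorem 4). This justifies the information criterion that Xu et al. use in location discovery, when that criterion is minimized globally.

Section 2 reviews related work. Section 3 presents the model and the identifiability results. Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Literature Review

The closest work is Xu et al. (2023), whose results we cite by their numbers in the May 2023 version. Their location-discovery procedure follows the market-discovery algorithm of van Ryzin and Vulcano (2015). Tatli et al. (2024) study a related problem in which each individual answers one pairwise comparison. They also find that the masses of the ranking regions are identifiable on a line but not in higher dimensions, where they propose a regularized estimator. These papers do not give a threshold for identifiability in the plane.

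Distance ranking is a random utility model. Choice probabilities in such a model determine the probability that a given set of alternatives is exactly the set preferred to a given one (Falmagne 1978), but they do not determine the distribution of rankings (Fishburn 1998). Turansick (2022) characterizes when that distribution is unique. Chambers and Turansick (2025) find the largest size of an identified model when rankings are unrestricted. Farias et al. (2013) recover the sparsest choice model under a signature condition and a genericity condition on the weights. Theorem 4 has the same aim, for rankings generated by geometry. For inference when point identification fails, see Scheid et al. (2026).

Our proofs borrow several tools. The counting bound in Theorem 2(c) is essentially the known complexity of higher-order Voronoi diagrams (Lee 1982), and we derive it by the sampling method of Clarkson and Shor (1989). Lemma EC.3 combines sample compression (Littlestone and Warmuth 1986) with maximum-volume bases (Awerbuch and Kleinberg 2008). Halving an unresolved set by inference from a random sample appears in Kane et al. (2017). Gaps between projected point masses are used in tomography, for example by Dossal et al. (2017). The new steps are the extraction of independent local measurements from a single station layout, and the sweeping argument showing that nearly the minimum number of them suffices.

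## 3. Model and Preliminaries

**Generative Process.** The service region $\mathcal P\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. Riders arrive at distinct locations $x_1,\dots,x_L\in\mathcal P$ according to independent Poisson processes with rates $\lambda_l=\lambda w_l$, where the weights $w_l$ sum to one.

The set $\mathcal M$ consists of $M\ge3$ stations. They are drawn independently from a density on $\mathcal P$ that is bounded above and below by positive constants. The rider locations are fixed and do not depend on this draw.

A *station pattern* $S\subseteq\mathcal M$ is the set of stations that have bikes. A rider at $x_l$ books at the nearest station of $S$ if it lies within her consideration radius $r_l$, and leaves otherwise. Ties are broken by station index. Almost surely there are no ties, meaning that no rider location is equidistant from two stations. We assume that $r_l\ge r$ for a known $r\in(0,\infty]$.

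**Data and Observations.** Let $p_l(a,S)\in\{0,1\}$ indicate that a rider at $x_l$ books at station $a$ under $S$. Fix $K\in\{1,\dots,M-1\}$. In the long run, the operator learns the booking rates
$$\mu(a,S)=\sum_{l=1}^L\lambda_l\,p_l(a,S),\qquad a\in S,\quad |\mathcal M\setminus S|\le K .$$
The case $K=M-1$, in which all patterns occur, is the one assumed in Theorem 2 of Xu et al.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on $d$, $\mathcal P$ and the density bounds, and may change between occurrences.

### 3.1. Model Formulation

We call $\lambda_l$ *identifiable* if some linear combination of the booking rates equals $\lambda_l$ for every rate vector. All rates are identifiable exactly when the *choice matrix* $(p_l(a,S))$, with one column per location, has full column rank. The total rate and the weights are then determined too. If the rank is deficient, every positive rate vector is indistinguishable from some other one.

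Define
$$k=\min\{K,Mr^d\},\qquad \delta=\frac{(k/M)^{1/d}}{k},\qquad \sigma=\frac{\delta}{k},$$
and assume $k\ge1$. The *effective depth* $k$ is, up to constants, the number of stations that can matter to a rider with radius $r$. Her distances to these stations are spaced about $\delta$ apart, and their order changes when she moves about $\sigma$. A ball of radius $s\le\delta$ is thus crossed by about $s/\sigma$ relevant bisectors.

Let $N_l(s)$ be the number of other rider locations within distance $s$ of $x_l$. The *crowding index* is the largest number of locations per bisector:
$$\chi=\max_l\ \sup_{0<s\le\delta}\ \frac{N_l(s)}{s/\sigma}.$$

### 3.2. Identifiability of Location Weights

**Example 1 (Distinct rankings do not suffice).** Take four distinct stations $a,b,a',b'$ in the plane. Suppose the bisector of $a,b$ crosses that of $a',b'$ at a point on no other bisector. Put four locations with unlimited radii near this point, one in each sector. Their rankings are distinct. However, bookings at any one station depend on at most one of the two bisectors. Adding $+t,-t,+t,-t$ to the rates in cyclic order therefore changes no booking rate. This is a geometric form of the example of Fishburn (1998).

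The first theorem shows that, up to logarithmic factors, crowding is the only obstruction. Probabilities refer to the station layout, and $\kappa=2d^2+2d+4$.

**Theorem 1 (Identifiability).**

*(a) Let $0<\eta\le1/2$. If $(\chi+1/k)\log^\kappa(k/\eta)\le c$, then each given rate is identifiable with probability at least $1-\eta$. If*
$$(\chi+1/k)\log^\kappa M\le c,\tag{1}$$
*then all rates are identifiable with probability at least $1-1/M$.*

*(b) If all radii equal $r$, then the probability that all rates are identifiable is at most $C/\chi+e^{-k}$.*

For evenly spread locations, the threshold is sharp up to constants. Let
$$\varepsilon^*=\frac{M^{-1/d}}{k},$$
which is the station spacing divided by the effective depth.

**Theorem 2 (Resolution).**

*(a) Suppose $k\ge C$ and the locations are pairwise at least $\varepsilon\ge C\varepsilon^*$ apart. Then each given rate is identifiable with probability at least $1-\exp(-k^{1/3})$. If*
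$$\min_{l\ne l'}|x_l-x_{l'}|\ge C\varepsilon^*\quad\text{and}\quad k\ge C\log^3M,\tag{2}$$
*then all rates are identifiable with probability at least $1-1/M$.*

*(b) If the locations form the grid $\mathcal P\cap\varepsilon\mathbb Z^d$ and all radii equal $r$, then the probability that all rates are identifiable is at most $C(\varepsilon/\varepsilon^*)^d+e^{-k}$.*

*(c) If $d=2$, then for every layout and every set of locations without ties, and for any radii, the choice matrix has rank at most $66M(K+1)^2$.*

In both theorems, the linear combinations that recover the rates do not depend on the radii $r_l\ge r$. The radii may therefore be unknown and may vary arbitrarily across locations.

**Example 2 (Streets and districts).** Let $d=2$, $r=\infty$ and $K=M-1$. For locations spaced $\varepsilon\le\delta$ apart along one straight street, $\chi$ is of order $\sigma/\varepsilon$. The threshold spacing is then $M^{-2}$ up to logarithmic factors. For a grid covering the region, it is of order $M^{-3/2}$. Both are far below the station spacing $M^{-1/2}$.

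The positive results rest on a source of independence hidden in the layout. Divide the surroundings of a point into about $k$ concentric shells of thickness of order $\delta$. With constant probability, the stations in one shell reveal the total demand in a random polytope of size $\delta$ near the point, and different shells do so independently. We then show that a batch of these polytopes halves the number of unresolved locations, and that on a grid the batch sizes sum to a constant times the local number of locations.

The positive results also transfer to the multinomial logit (MNL) model of Xu et al., in which a bike at distance $t$ has attraction $\exp(\beta_0+\beta_1t)$ and leaving has attraction one. They show by example that such a transfer can fail for particular parameter values.

**Corollary 1.** *Suppose (1) or (2) holds with $r=\infty$. With probability at least $1-1/M$, for any given positive bike counts at the available stations of each pattern, the MNL choice matrix has full column rank for Lebesgue-almost every $(\beta_0,\beta_1)\in\mathbb R\times\mathbb R_{<0}$.*

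## 4. Estimation

### 4.1. Estimation of Location Weights

Fine resolution requires many neighboring stations to be empty together, which may be rare. To measure the cost, let $d=2$, $r=\infty$ and $\lambda=1$. Let the locations form the grid $\mathcal P\cap\varepsilon\mathbb Z^2$ with $\varepsilon=1/(m\sqrt M)$, so that there are $m$ locations per station spacing. The operator observes the patterns and bookings in $T$ periods of unit length.

Under *independent stock-outs*, each station is empty in each period with a known probability $q\in(0,1)$, independently across stations and periods. There is no cap on the number of empty stations. Constants in the next theorem may depend on $q$.

**Theorem 3 (Data Requirement).** *Suppose $C\log^3M\le m\le cM$. With probability at least $1-1/M$, the layout has the following properties.*

*(a) Under independent stock-outs, some estimator satisfies $\sup_{w}\mathbb E\|\hat w-w\|_1\le e^{Cm}/\sqrt T$.*

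*(b) Under independent stock-outs, every estimator satisfies $\sup_w\mathbb E\|\hat w-w\|_1\ge1-2Te^{-cm}$.*

*(c) If the operator chooses the patterns, closing at most $Cm$ stations at a time, some estimator satisfies $\sup_w\mathbb E\|\hat w-w\|_1\le M^Ce^{C\log^2m}/\sqrt T$.*

In this range, $T$ periods of independent stock-outs resolve demand to the station spacing divided by $\log T$, up to constants, and no further.

### 4.2. Estimation of Location Coordinates

We return to the setting of Section 3, and now suppose that neither $L$ nor the coordinates are known. A *type* is a point of $\mathcal P$ together with a radius of at least $r$. Its *column* is its vector of choices over the observed pairs $(a,S)$. A *model* is a finite list of types with positive rates.

**Theorem 4 (Location Discovery).** *Suppose the true locations satisfy (1) or (2). With probability at least $1-1/M$, the following holds for every positive rate vector outside a finite union of proper subspaces of $\mathbb R^L$. Any model with at most $L$ types that reproduces the booking rates has exactly $L$ types. After relabeling, its $l$-th type has the same rate and column as the true location $l$, and lies within distance $C\sigma\log M$ of $x_l$.*

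The competing models need not satisfy any separation or crowding condition.

Xu et al. stop their search using $\mathrm{BIC}=-(\text{log-likelihood})+\frac12L'\log N$, where $L'$ is the number of types and $N$ is the number of bookings.

**Corollary 2.** *Fix a layout and rates for which the conclusion of Theorem 4 holds. Suppose the patterns are exogenous, and each pattern with at most $K$ empty stations has a positive limiting share of time. Compute BIC from these patterns. As the horizon tends to infinity, any global minimizer of BIC over all models has exactly the $L$ true columns with probability tending to one, and its rates converge in probability to the true rates.*

## 5. Concluding Remarks

Although distinct rankings do not guarantee identifiability in the plane, stock-outs on a random layout can identify demand far below the station spacing. Local crowding sets the limit. The stock-outs that carry this information are rare when stations empty independently, and planned closures can supply them much faster.

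The results are asymptotic, and we have not optimized the constants or logarithmic powers. The positive results assume random layouts and finitely many rider locations. The negative results concern distance ranking and are not claimed for MNL. Corollary 2 concerns the global minimizer of BIC, and we do not show that greedy location discovery finds it.

## Appendix A: Proofs of Technical Results

We begin with four lemmas about a fixed point $x_0\in\mathcal P$. Use local coordinates $z=(x-x_0)/\delta$, and let $\mathbb B=\{|z|\le1/2\}$. A pair $(\theta,\tau)$ with $|\theta|=1$ denotes the hyperplane $\langle\theta,z\rangle=\tau$. For a small constant $c_1$, put
$$\rho=c_1(k/M)^{1/d}=c_1k\delta,$$
and let $Z$ be the set of stations within distance $4\rho$ of $x_0$.

**Lemma EC.1 (Independent shells).** *Let $k\ge C$. There is an open spherical cap $\Omega$ of fixed small radius and, on an extension of the probability space, a sequence of $n\in[ck,k]$ i.i.d. trials with the following properties. Each trial is active with probability at least $c$. An active trial consists of $d+2$ independent hyperplanes, each uniform on $\Omega\times[-1,1]$. Outside an event of probability at most $2e^{-ck}$, we have $|Z|\le K$, and each active trial has stations $a,b_1,\dots,b_{d+2}\in Z$ such that:*

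1. *its $i$-th hyperplane is the bisector of $a$ and $b_i$;*
2. *every point within distance $\delta$ of $x_0$ is within distance $r$ of $a$, and is closer to $a$ than to any station outside $Z$.*

*Proof.* By convexity, $\mathcal P$ contains a truncated circular cone with apex $x_0$ whose opening and length do not depend on $x_0$. Choose distinct interior directions $v_0,v_1$ of this cone, and let $\theta^*=(v_0-v_1)/|v_0-v_1|$. Reflection in the hyperplane orthogonal to $\theta^*$ maps $v_0$ to $v_1$, and $\langle\theta^*,v_0\rangle>0$. By continuity, there are disjoint caps $W_0\ni v_0$ and $W_1\ni v_1$ of cone directions, a cap $\Omega\ni\theta^*$, and $c_0>0$ with the following property. For $v\in W_0$, $\theta\in\Omega$ and $|t|\le c_0$,
$$\langle\theta,v\rangle-t\ge c_0,\qquad v-2(\langle\theta,v\rangle-t)\theta\ \text{ has its direction in }W_1 .$$
These choices are the same for all $x_0$ up to rotation.

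Let $g$ be the station density. Extend the stations to an infinite i.i.d. sequence, and keep the first $M'$ terms, where $M'$ is an independent Poisson variable with mean $M/2$. This gives a Poisson process of intensity $Mg/2$. All its points are stations, except on an event of probability at most $e^{-M/6}$.

For $1\le i\le n=\lfloor c_1k/6\rfloor$, let $\rho_i=\rho+6i\delta\le2\rho$. Shell $i$ consists of the points whose distance from $x_0$ differs from $\rho_i$ by less than $3\delta$. The shells are disjoint. For $c_1$ small and $k$ large, their parts with directions in $W_0\cup W_1$ lie in $\mathcal P$.

Let $O_i$ be the set of points with direction in $W_0$ whose distance from $x_0$ differs from $\rho_i$ by less than $\delta$. Since $M\rho^{d-1}\delta=c_1^{d-1}$, the expected number of Poisson points in $O_i$ is bounded below. Thin these points so that their expected number is the same constant for all $i$.

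Suppose exactly one point $a$ remains in $O_i$. Its reflection in $(\theta,\tau)\in\Omega\times[-1,1]$ is
$$b=a-R\theta,\qquad R=2(\langle\theta,a-x_0\rangle-\tau\delta)\ge2c_0\rho .$$
The direction of $b-x_0$ lies in $W_1$. The reflection moves $x_0$ by at most $2\delta$, so $b$ lies in shell $i$. The map $(\theta,\tau)\mapsto b$ is injective, with Jacobian $2\delta R^{d-1}$. The Poisson points with directions in $W_1$ are independent of those in $O_i$. Given $a$, they therefore pull back to a Poisson process on $\Omega\times[-1,1]$ of intensity at least $cM\rho^{d-1}\delta\ge c$. Thin this process to a fixed constant intensity.

Call the trial active if exactly one point remains in $O_i$ and exactly $d+2$ hyperplanes remain, and list the hyperplanes in random order. The trials have the stated law and satisfy property 1. They are independent because the shells are disjoint.

A point within distance $\delta$ of $x_0$ is within $2\rho+2\delta\le3\rho\le r$ of $a$, and is farther than $3\rho$ from every station outside $Z$. This gives property 2. Finally, $\mathbb E|Z|\le k/2$ for small $c_1$, so $\mathbb P(|Z|>k)\le e^{-k/6}$. □

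A *probe* is a subset of $\mathbb B$ that is an intersection of open half-spaces, one for each hyperplane of an active trial. On the good event of Lemma EC.1, the demand in a probe $P$ is observable, as we now show.

Let $I_b(x)$ indicate that a rider at $x$ prefers $a$ to $b$. Off the trial's hyperplanes, $\mathbf 1_P$ is a product of factors $I_{b_i}$ or $1-I_{b_i}$. Expanding gives $\mathbf 1_P=\sum_Fc_F\prod_{b\in F}I_b$, where $F\subseteq\{b_1,\dots,b_{d+2}\}$ and $c_F\in\{0,\pm1\}$. Write $p_x$ for the choices of a rider at $x$ with any radius of at least $r$. For every $O\subseteq\mathcal M\setminus Z$ and every $x$ off these hyperplanes,
$$\mathbf 1_P(x)=\sum_Fc_F\,p_x\big(a,\{a\}\cup F\cup O\big).\tag{EC.1}$$
Indeed, the right side equals $\mathbf 1_P(x)\,p_x(a,\{a\}\cup O)$, and the second factor is one on $P$ by property 2. With $O=\mathcal M\setminus Z$, every pattern in (EC.1) has at most $K$ empty stations.

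For a finite set $U\subset\mathbb B$ and $z\in U$, let $e_z\in\mathbb R^U$ be the coordinate vector, and put
$$u_U(z)=1+\sum_{z'\in U\setminus\{z\}}\frac1{|z-z'|}.$$

**Lemma EC.2 (Sweeping).** *Fix $Q\subseteq\mathbb R^d$ and $\mathcal C\subseteq\mathbb R^U$. Let $(\theta,\tau)$ be uniform on $\Omega\times[-1,1]$, and let $v\in\mathbb R^U$ be the indicator of $U\cap Q\cap\{\langle\theta,z\rangle<\tau\}$. Then*
$$\mathbb P(v\notin\mathcal C)\ge c\sum_{z\in U\cap Q:\ e_z\notin\mathcal C-\mathcal C}\frac1{u_U(z)}.$$

*Proof.* Fix $\theta$, and let $g_z=\frac12\min\{1,\min_{z'\ne z}|\langle\theta,z-z'\rangle|\}$. The open intervals with centers $\langle\theta,z\rangle$ and radii $g_z$ are disjoint and lie in $[-1,1]$. As a function of $\tau$, the vector $v$ is constant on each open half of such an interval. For $z\in Q$, its two values differ by $e_z$. If $e_z\notin\mathcal C-\mathcal C$, one of these values is outside $\mathcal C$. Hence $\mathbb P(v\notin\mathcal C)\ge\frac12\sum_z\mathbb Eg_z$, where the sum is over the points in the statement.

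Since $d\ge2$ and $\theta$ has bounded density on the sphere, $\mathbb P(|\langle\theta,y\rangle|<s)\le Cs/|y|$ for $y\neq0$. A union bound gives $\mathbb P(2g_z<s)\le Cs\,u_U(z)$. Taking $s=1/(2Cu_U(z))$ shows that $\mathbb Eg_z\ge c/u_U(z)$. □

**Lemma EC.3 (Compression).** *Let $v,v_1,\dots,v_n$ be i.i.d. vectors in a space of dimension at most $D$, where $D\ge1$. Let $0<\zeta<1$, and suppose $n\zeta\ge32D\log(e/\zeta)$. With probability at least $1-e^{-n\zeta/4}$, there is a linearly independent subfamily $(v_i)_{i\in I}$ such that*
$$\mathcal C_I=\Big\{\sum_{i\in I}t_iv_i:\ |t_i|\le1\Big\}\quad\text{satisfies}\quad\mathbb P(v\notin\mathcal C_I\mid v_1,\dots,v_n)\le\zeta .$$

*Proof.* Among the sample vectors, choose a basis $I$ of their span with maximum volume. By Cramer's rule, every sample vector lies in $\mathcal C_I$. For a fixed index set $I$ with $|I|\le D$, the probability that $\mathcal C_I$ misses mass greater than $\zeta$ and yet contains all the other sample vectors is at most $(1-\zeta)^{n-D}\le e^{-n\zeta/2}$. There are at most $(en/D)^D$ such index sets. With $y=n\zeta/D\ge32\log(e/\zeta)$, we have $\log(en/D)=\log(e/\zeta)+\log y\le y/4$. A union bound completes the proof. □

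The next lemma is the main step. Its exceptional set $E$ and its restriction to a group of trials are needed only for Theorem 4.

**Lemma EC.4 (Isolation).** *Let $X\subset\mathbb B$ be a fixed finite set containing $0$, and let $E\subseteq X\setminus\{0\}$ have at most two points. Let $A\ge1$ and $\alpha\in\{1,2\}$. Suppose that, for all $s\le1$, each point of $X\setminus E$ has at most $As^\alpha$ other points of $X$ within distance $s$. Assume one of the following:*

- *$\alpha=1$, $0<\eta\le1/2$ and $k\ge CA\log^\kappa(eA/\eta)$;*
- *$\alpha=2$, $\eta=\exp(-k^{1/3})$ and $k\ge CA$.*

*Fix a group of $n'=\lfloor n/(d+1)\rfloor$ trials. With probability at least $1-\eta/2$, there are probes $P_i$ from this group and coefficients $f_i$ such that*
$$\sum_if_i\mathbf 1_{P_i}=\mathbf 1_{\{0\}}\ \text{ on }X,\qquad\sum_i|f_i|\le\exp\big(C\log^2(eA)\big).$$

*Proof.* **Step 1: Nested windows.** Choose linearly independent $\theta_1,\dots,\theta_d\in\Omega$, and let $\theta_0\in\Omega$ be their normalized sum. For a small constant $h_0>0$, the simplex
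$$\Delta=\{z:\ \langle\theta_0,z\rangle>-h_0,\ \ \langle\theta_i,z\rangle<h_0\text{ for }1\le i\le d\}$$
contains $0$ and satisfies $2\Delta\subset\mathbb B$.

Let $t\in[1,2]$ and $0<\gamma\le1/2$. Consider hyperplanes $(\theta_i',\tau_i)$, $0\le i\le d$, with
$$|\theta_i'-\theta_i|\le c\gamma,\qquad|\pm\tau_i-h_0(t-\gamma/2)|\le c\gamma,$$
where the minus sign is used for $i=0$. Let $Q$ be the intersection of their open half-spaces containing $0$. On the unit ball, each defining inequality differs by at most $2c\gamma<h_0\gamma/2$ from the corresponding inequality of $(t-\gamma/2)\Delta$. Thus $Q$ contains $(t-\gamma)\Delta$, and its intersection with the unit ball lies in $t\Delta\subset\mathbb B$. Since $Q$ is convex,
$$(t-\gamma)\Delta\subseteq Q\subseteq t\Delta.\tag{EC.2}$$

Say that a trial *fits* $(t,\gamma)$ if it is active and its first $d+1$ hyperplanes satisfy these tolerances. This has probability at least $c\gamma^\omega$, where $\omega=d(d+1)$. Given that a trial fits, its last hyperplane $(\theta,\tau)$ is still uniform and independent of $Q$, and $Q\cap\{\langle\theta,z\rangle<\tau\}$ is a probe.

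**Step 2: The induction.** For $j\ge0$, put
$$t_j=1+\frac1{j+1},\qquad\gamma_j=t_j-t_{j+1}=\frac1{(j+1)(j+2)},\qquad D_j=2^{1-j}A .$$
Let $J\le C\log(eA)$ be the first index with $D_J<1$. Assign disjoint sets of $n_j=\lfloor\gamma_jn'\rfloor$ trials to the stages $j<J$. Since $k\ge CA$, we have $n_j\ge c\gamma_jk$.

The *cost* of a function on $X$ is the least value of $\sum_i|f_i|$ over its representations $\sum_if_i\mathbf 1_{P_i}$ by probes from the group. We construct sets $U_j\subseteq X\cap t_j\Delta$, each determined by the stages before $j$, such that:

(i) $|U_j\setminus E|\le D_j$;

(ii) the indicator of each point of $(X\cap t_j\Delta)\setminus U_j$ has cost at most $\Gamma_j=(16A^2)^j$.

Since $|X|\le1+A\le2A$, we can start with $U_0=X\cap2\Delta$. At the end, $U_J\subseteq E$, so (ii) at the point $0$ gives the lemma.

**Step 3: One stage.** Suppose $U_j$ has been constructed and $j<J$. Then $|U_j|\le D_j+2\le3D_j$. The $i$-th nearest neighbor in $U_j$ of a point $z\in U_j\setminus E$ is at distance at least $(i/A)^{1/\alpha}$. Therefore
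$$u_{U_j}(z)\le1+\sum_{i\le3D_j}(A/i)^{1/\alpha}\le u_j:=\begin{cases}CAJ,&\alpha=1,\\ CA\,2^{-j/2},&\alpha=2.\end{cases}$$

Associate a vector in $\mathbb R^{U_j}$ with each trial of stage $j$. If the trial fits $(t_j,\gamma_j)$, take the indicator of its probe restricted to $U_j$. Otherwise take zero. These vectors are i.i.d. given the earlier stages. Apply Lemma EC.3 with $D=3D_j$ and
$$\zeta_j=c_2\gamma_j^\omega D_{j+1}/u_j,$$
where $c_2$ is a small constant. Its hypothesis is checked in Step 4. If it succeeds, let $\mathcal C$ be the resulting set, and define
$$U_{j+1}=\{z\in U_j\cap t_{j+1}\Delta:\ e_z\notin\mathcal C-\mathcal C\}.$$

Let $v$ be the vector of a fresh independent trial. If this trial fits, then $Q\supseteq t_{j+1}\Delta$ by (EC.2). Conditioning on $Q$ and applying Lemma EC.2 gives
$$\zeta_j\ge\mathbb P(v\notin\mathcal C)\ge c_2\gamma_j^\omega\,|U_{j+1}\setminus E|/u_j .$$
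This proves (i) for $j+1$.

Each probe of stage $j$ lies in $t_j\Delta$. Subtracting the indicators of its points outside $U_j$ shows that its vector, extended by zero to $X$, has cost at most $1+|X|\Gamma_j$. Each $e_z\in\mathcal C-\mathcal C$ is a combination of at most $|X|$ such vectors, with coefficients at most $2$ in absolute value. Its cost is at most $2|X|(1+|X|\Gamma_j)\le\Gamma_{j+1}$. This proves (ii).

**Step 4: Sample sizes.** We must check that $n_j\zeta_j\ge96D_j\log(e/\zeta_j)$ for $j<J$, and that $\sum_{j<J}e^{-n_j\zeta_j/4}\le\eta/2$.

If $\alpha=1$, then $\log(e/\zeta_j)\le CJ$. Since $\kappa=2\omega+4$,
$$n_j\zeta_j\ge c(k/A)J^{-2\omega-3}D_j\ge C'D_j\log(eA/\eta),$$
where $C'$ can be made as large as needed. Both requirements follow because $D_j\ge1$.

If $\alpha=2$, then $\log(e/\zeta_j)\le C(j+2)$ and
$$n_j\zeta_j\ge ck(j+2)^{-2\omega-2}2^{-j/2}.$$
The first requirement follows from $k\ge CA$, because $(j+2)^{2\omega+3}2^{-j/2}$ is bounded. For $j<J$ we have $2^j\le2A\le k$, so $n_j\zeta_j\ge c\sqrt k/\log^{2\omega+2}k$. This gives the second requirement for $k\ge C$. □

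**Proof of Theorem 1.** (a) Take $x_0=x_l$, and let $X$ consist of the locations within distance $\delta/2$ of $x_l$. Lemma EC.4 applies with $E=\emptyset$, $\alpha=1$ and $A=\max\{1,k\chi\}\le k$. Its conclusion and the good event of Lemma EC.1 hold together with probability at least $1-\eta$. The resulting combination of probes equals one at $x_l$ and zero at every other location, including those outside $X$. Almost surely, no location lies on a trial hyperplane. By (EC.1), $\lambda_l$ is then a linear combination of booking rates, with coefficients that do not depend on the radii.

Covering $\mathcal P$ by $C\delta^{-d}$ sets of diameter at most $\delta$ gives
$$L\le CA\delta^{-d}\le CM^{d+1}.\tag{EC.3}$$
Under (1), we may take $\eta=M^{-C}$ and apply a union bound over $l$.

(b) Assume $\chi>0$, and let $l$ and $s$ attain the maximum in its definition. Let $B$ be the closed ball of radius $s$ about $x_l$. It contains $1+\chi ks/\delta$ locations. Put $R=C_1(k/M)^{1/d}\ge s$, where $C_1$ is a large constant.

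With probability at least $1-e^{-k}$, riders in $B$ book only at stations within distance $3R$ of $x_l$. This is certain if $k=Mr^d$, since then $r\le R$, or if $R\ge\operatorname{diam}\mathcal P$. Otherwise $k=K$, and convexity shows that the expected number of stations within distance $R$ of $x_l$ is at least $8K$. By Chernoff's bound, more than $K$ stations lie there with probability at least $1-e^{-k}$. One of them is then always available, so every booking from $B$ occurs within $R+2s\le3R$ of $x_l$.

For a station $a$ within distance $3R$ of $x_l$, let $h_a$ count the other stations $b$ with $\big||b-x_l|-|a-x_l|\big|\le2s$. Only these stations can have a bisector with $a$ that meets $B$. Let $\iota_a$ indicate that $\big||a-x_l|-r\big|\le s$. On $B$, all rows of station $a$ are functions of the same $h_a+\iota_a$ binary variables. Counting the constant function only once, the columns of the locations in $B$ have rank at most $1+Y$, where
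$$Y=\sum_{a:\ |a-x_l|\le3R}\big(2^{h_a+\iota_a}-1\big).$$

Given $a$, the variable $h_a$ is binomial with mean at most $CMR^{d-1}s\le Cs/\delta\le C$. Hence $\mathbb E[2^{h_a}\mid a]\le1+Cs/\delta$. The expected number of terms in $Y$ is at most $Ck$, and the expected number with $\iota_a=1$ is at most $Cs/\delta$. Thus $\mathbb EY\le Cks/\delta$. Full column rank requires $Y\ge\chi ks/\delta$, and Markov's inequality completes the proof. □

**Proof of Theorem 2.** Note that $(\delta/\varepsilon)^d=k(\varepsilon^*/\varepsilon)^d$.

(a) We have $N_l(s)=0$ for $s<\varepsilon$. For $\varepsilon\le s\le\delta$, a volume comparison gives $N_l(s)\le(3s/\varepsilon)^d\le(3\delta/\varepsilon)^d(s/\delta)^2$. Lemma EC.4 therefore applies with $\alpha=2$ and $A=\max\{1,(3\delta/\varepsilon)^d\}\le ck$. The rest follows as in Theorem 1(a), using (EC.3) for the union bound.

(b) The bound is trivial unless $\varepsilon\le c\varepsilon^*$. In that case, convexity gives $N_l(\delta)\ge c(\delta/\varepsilon)^d$, so $\chi\ge c(\varepsilon^*/\varepsilon)^d$. Apply Theorem 1(b).

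(c) Let $V(a,G)$ be the set of locations for which the stations closer than $a$ are exactly those in $G$. Row $(a,S)$ is the sum, over $G\subseteq\mathcal M\setminus S$, of the indicators of $\{l\in V(a,G):|x_l-a|\le r_l\}$. It suffices to prove that
$$\#\{(a,G):\ |G|\le K,\ V(a,G)\ne\emptyset\}\le66M(K+1)^2.\tag{EC.4}$$

A small perturbation of the stations leaves this count unchanged. We may therefore assume that no three are collinear and no four are cocircular. Each counted pair corresponds to a cell in the arrangement of the bisectors involving $a$, and each such cell has a vertex. That vertex is the center of a circle through $a$ and two other stations, with at most $K$ stations inside. Each triple of stations accounts for at most $3\cdot4=12$ pairs.

Retain each station independently with probability $\pi=1/(K+1)$. Each of these triples becomes a Delaunay triangle of the retained stations with probability at least $\pi^3(1-\pi)^K\ge\pi^3/e$. The expected number of Delaunay triangles is at most $2\pi M$. There are thus at most $2eM(K+1)^2$ triples. Since $24e<66$, (EC.4) follows. □

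**Proof of Corollary 1.** With the stated probability, there are no ties and the distance-ranking choice matrix has a nonzero $L\times L$ minor. The same minor of the station-level MNL matrix is real analytic in $(\beta_0,\beta_1)$. Fix $R>\operatorname{diam}\mathcal P$. Along $(\beta_0,\beta_1)=(tR,-t)$ with $t\to\infty$, the MNL probabilities converge to the distance-ranking ones. The minor is therefore not identically zero, so its zero set has measure zero. □

**Proof of Theorem 3.** Take $K=\lceil Cm\rceil\le M-1$, so that (2) holds. By the proof of Theorem 2(a), with probability at least $1-1/M$, each $w_l$ is a linear combination of the weights of at most $K$ probes. The absolute values of the coefficients sum to at most $e^{C\log^2m}$. Also $cm^2M\le L\le CM^3$.

(a) Consider one of these probes, with its associated $a$ and $Z$. Let $Y_a$ be the number of bookings at $a$ in one period. The statuses of the stations outside $Z$ are independent of those inside. Averaging (EC.1) over $O$ shows that the weight of the probe is
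$$\sum_Fc_F\,\mathbb E\big[Y_a\mid S\cap Z=\{a\}\cup F\big].$$
Each conditioning event $H$ has a known probability of at least $\min\{q,1-q\}^K$. The variable $Y_a\mathbf 1_H/\mathbb P(H)$ is unbiased for the conditional expectation. Since $\lambda=1$, its second moment is at most $2/\mathbb P(H)\le e^{Cm}$. Average over the $T$ periods, and sum the errors over the sets $F$, the probes and the locations. The total is at most $e^{Cm}/\sqrt T$.

(b) Choose $K'$ with $K'+1=\lfloor cm\rfloor$, where $c$ is small enough that $66M(K'+1)^2<L$. By (EC.4), some nonzero $\nu\in\mathbb R^L$ sums to zero on every $V(a,G)$ with $|G|\le K'$. The sets $V(a,\emptyset)$ partition the locations, so $\sum_l\nu_l=0$. Normalize the positive and negative parts of $\nu$ to obtain weight vectors $w$ and $w'$. They give equal weight to each of these sets, and $\|w-w'\|_1=2$.

Under any pattern, the bookings by riders who pass over at most $K'$ empty stations have the same Poisson rates under $w$ and $w'$. Couple the two models so that they share the patterns and these bookings. Any other booking requires the rider's $K'+1$ nearest stations to be empty. The expected number of such bookings is $Tq^{K'+1}$ in each model. The two data sets therefore agree with probability at least $1-2Tq^{K'+1}$. When they agree, the errors of an estimator under $w$ and $w'$ sum to at least $2$. The bound follows.

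(c) With $O=\mathcal M\setminus Z$, the identities (EC.1) use at most $16KL\le CM^4$ patterns in total. Each has at most $K$ empty stations. Divide the periods evenly among these patterns, and substitute the empirical booking rates. This gives the stated bound. If there are fewer periods than patterns, any fixed weight vector already satisfies it. □

**Proof of Theorem 4.** Let $A$ and $\alpha$ be as in the proof of Theorem 1(a) or 2(a), according to whether (1) or (2) holds. In either case $k\ge C\log^3M$, and (EC.3) holds. By choosing the constants in (1) and (2), we can make each use of Lemma EC.1 or EC.4 fail with probability at most any prescribed negative power of $M$. In particular, we may assume that the true columns are linearly independent. At each center $x_l$, form $d+1$ disjoint groups of $n'$ trials.

**Step 1: A nonzero column in the span of the true columns is a true column.** Let $\mathcal N\subset\mathcal P$ be a $\xi$-net with at most $C\xi^{-d}$ points. For fixed $l$ and $y'\in\mathcal N$, a given group has a hyperplane within distance $\xi$ of $y'$ with probability at most $Ck\xi/\delta$. The groups are independent. The probability that this happens in all $d+1$ groups, for some $l$ and $y'$, is therefore at most
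$$CL\xi^{-d}(Ck\xi/\delta)^{d+1}\le M^C\xi .$$
Take $\xi$ to be a sufficiently large negative power of $M$. We may then assume that every pair $(l,y')$ has a *clear* group, with no hyperplane within distance $\xi$ of $y'$.

For $y'\in\mathcal N$, let $x_{l^*}$ be a nearest true location. For $l\ne l^*$, let $X$ consist of those points among $x_1,\dots,x_L,y'$ that lie within distance $\delta/2$ of $x_l$. Put $E=X\cap\{y',x_{l^*}\}$. Every $x\in X\setminus E$ satisfies $|x-x_{l^*}|\le2|x-y'|$. If $y'$ is within distance $s\le\delta$ of $x$, it follows that $1\le A(2s/\delta)^\alpha$. This uses the neighbor bound when $2s\le\delta$, and $A\ge1$ otherwise. Adding $y'$ thus increases the constant in the neighbor bound from $A$ to at most $5A$. Lemma EC.4 applies with this constant. By a union bound, we may assume that it succeeds for every $y'$, every $l\ne l^*$ and every group.

Now take a type at any $y\in\mathcal P$ whose column is nonzero and equals $\sum_l\nu_lp_l$. Choose $y'\in\mathcal N$ within distance $\xi$ of $y$, and let $l\ne l^*$. A clear group gives a combination of probes that equals one at $x_l$, and zero at $y'$ and at all other true locations. The points $y$ and $y'$ lie strictly on the same side of every hyperplane in that group, so the combination also vanishes at $y$. By (EC.1), it is a linear functional of the columns. Applying it gives $\nu_l=0$. The column of $y$ is therefore $\nu_{l^*}p_{l^*}$. Both columns are nonzero and have entries in $\{0,1\}$, so they are equal.

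**Step 2: Equal columns imply nearby coordinates.** Suppose a type at $y$ has column $p_l$. Consider an active trial at $x_l$, and put $O=\mathcal M\setminus Z$. The type books at $a$ under $\{a\}\cup O$, because location $l$ does. Comparing choices under $\{a,b_i\}\cup O$ then gives $I_{b_i}(y)=I_{b_i}(x_l)$. Thus, for every trial hyperplane, $y$ lies in the closed half-space containing $x_l$.

Let $s=C(\log M)/k\le1$. Take the tolerances leading to (EC.2) with $t=2$ and $\gamma=1/2$, and multiply all offsets by $s$. This gives $d+1$ families of hyperplanes. Any choice of one hyperplane from each family bounds a polytope that contains $0$ and lies in $2s\Delta$. Each trial supplies a member of a given family with probability at least $cs$. All families are therefore represented at all centers, except with probability at most $(d+1)Le^{-cks}$. In that case $|y-x_l|\le s\delta=C\sigma\log M$. The constants can be chosen so that all the failure probabilities above sum to at most $1/M$.

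**Step 3: Generic rates.** A column is determined by a truncated ranking of the stations, so only finitely many columns exist. Let $\mathcal V$ be the span of the true columns. For each subspace $\mathcal W$ that is spanned by at most $L$ columns and does not contain $\mathcal V$, exclude the rate vectors with $\sum_l\lambda_lp_l\in\mathcal W$. This excludes finitely many proper subspaces of $\mathbb R^L$.

For any remaining rate vector, a model with at most $L$ types that reproduces the booking rates has a column span containing $\mathcal V$. Since $\dim\mathcal V=L$, the model has exactly $L$ linearly independent columns, and all of them lie in $\mathcal V$. By Step 1, they are the true columns. Linear independence gives equality of the rates, and Step 2 bounds the coordinate errors. □

**Proof of Corollary 2.** Let $T_S$ be the time spent in pattern $S$, and let $\hat\mu$ be the empirical booking rates. For a model with booking rates $\mu'$, the log-likelihood falls short of its unrestricted maximum by
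$$\sum_{a,S}T_S\Big(\hat\mu\log\frac{\hat\mu}{\mu'}-\hat\mu+\mu'\Big)(a,S)\ \ge\ \sum_{a,S}T_S\Big(\sqrt{\hat\mu(a,S)}-\sqrt{\mu'(a,S)}\Big)^2 .$$
For the true model, this deficit is $O_{\mathbb P}(1)$, since there are finitely many Poisson counts. A model with more than $L$ types pays an extra penalty of at least $\frac12\log N\to\infty$.

The models with at most $L$ types and an incorrect set of columns have booking rates in a finite union of closed cones. By Theorem 4, these cones do not contain $\mu$. With probability tending to one, their deficits are therefore uniformly at least a positive constant times the horizon, while their saving in penalty is logarithmic.

Hence a minimizer of BIC has the true columns with probability tending to one. Its deficit is then at most that of the true model, so its booking rates converge to $\mu$. The true columns are linearly independent, so its arrival rates converge as well. □
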